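# Rewrite Budgets: Characterizing Uniform Diffusion Language Models by Their Noise Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform diffusion models (UDMs) can rewrite tokens, while masked diffusion models (MDMs) cannot. Zhou et al. (2026) proved that a UDM with a constant workspace computes every function in $\mathsf{NC}^1$, using a decoder that overwrites the workspace at will. The ancestral sampler that defines a UDM has less freedom: it injects noise, and it adopts a prediction only with a probability set by the noise schedule. What can a UDM compute under its own sampler?

We answer this for every schedule and every workspace of $O(\log n)$ tokens. Up to a random seed, the sampler has exactly the power of $\lceil R\rceil$ free overwrites, where $R$ is an explicit *rewrite budget* of the schedule. Geometric schedules give exactly $\mathsf{NC}^1$ with one token and exactly $\mathsf{L}/\mathrm{poly}$ with logarithmically many, even at constant precision. Linear and cosine schedules leave a constant workspace in $\mathsf{TC}^0$. At constant precision we determine, unconditionally, which budgets give more than one forward pass. We also prove a sharp optimization-expressivity trade-off: at error $\delta$, the constant-workspace class jumps from $\mathsf{TC}^0$ to $\mathsf{NC}^1$ as the permitted schedule-matching loss crosses $\ln\frac1{2\delta}$.

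## 1 Introduction

Autoregressive models (ARMs) append tokens one by one, and their computational power grows with the length of their chain of thought (CoT) (Li et al., 2024). Diffusion language models instead denoise many positions together (Austin et al., 2021). An MDM fills each position once. A UDM can return to a position, so it may reuse a short sequence as memory.

Zhou et al. (2026) compare the two families. They place MDMs with constant block size and $O(\log n)$ steps in $\mathsf{TC}^0$, and they show that UDMs with a constant workspace contain $\mathsf{NC}^1$. Using a decomposition of Amin et al. (2025), they also show that only UDMs pay a schedule-matching loss. Related work shows that revision saves space (Yang et al., 2025; Jiang et al., 2026) and sampling rounds (Jiang et al., 2026; Zhang et al., 2026), and connects diffusion models to looped transformers (Svete and Sabharwal, 2026). In these circuit models the network or its policy decides when a token is overwritten. Chen and Wang (2026) separate the diffusion processes themselves, but measure score queries rather than circuit complexity.

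The reverse process of a UDM is known to revise slowly. Chen and Ying (2024) bound its number of jumps by uniformization. Nafez and Henderson (2026) and Yu et al. (2026) bound the probability of a revision in one step, and Gourevitch et al. (2026) represent the process by remasking. To our knowledge, the class of functions computable under this process had not been determined.

In this work, we determine that class and strengthen the result of Zhou et al. in three ways.

1. **A characterization for every schedule.** Their inclusion becomes an equality, holds at constant precision, and survives the noise of the ancestral sampler. It is one case of a general theorem in which the rewrite budget replaces the number of steps (Theorem 3.3 and Corollary 3.4).
2. **An unconditional threshold.** Their separation is strict only if $\mathsf{TC}^0\ne\mathsf{NC}^1$. At constant precision we find exactly when rewriting helps, with no complexity assumption (Theorem 3.5).
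3. **A quantitative trade-off.** They study the schedule-matching loss and expressivity separately. We show that a small loss by itself forces a UDM into $\mathsf{TC}^0$, and we find the value at which this stops (Theorem 3.6).

## 2 Preliminary

### 2.1 Diffusion Language Models

A model reads a prompt $x\in\{0,1\}^n$, which is never noised, and updates a workspace $y\in\mathcal V^W$ for $T$ steps, where $W,T\le\operatorname{poly}(n)$. The vocabulary may be chosen with the model, but its size $V\ge2$ is independent of $n$. The answer is a fixed function $\mathrm{out}:\mathcal V\to\{0,1\}$ of the final first token.

The denoiser is a constant-depth transformer of polynomial hidden dimension, in the fixed-point arithmetic of Li et al. (2024). We write $s=1$ for $O(1)$ bits of precision and $s=\log n$ for $O(\log n)$ bits. Each workspace position receives a timestep embedding, attends to the prompt and the whole workspace, and outputs logits. All models and circuits are non-uniform.

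**Overwrite decoding.** The decoder of Zhou et al. starts from a fixed string and replaces every token by its argmax prediction at each step. We abbreviate their function class as
$$\mathsf U_s[T,W]=\mathsf T_{\mathrm{UDM}}[T,\operatorname{poly}(n),s,0,W].$$

**Ancestral sampling.** A *schedule* is a sequence $0=\alpha_0<\alpha_1<\dots<\alpha_T=1$, indexed in the order of generation and depending on $n$. The forward process goes from level $k$ to level $k-1$ by resampling each token uniformly with probability $\nu_k=1-\alpha_{k-1}/\alpha_k$. At level $k$, a clean token $a$ therefore has law $m_k(z\mid a)=\alpha_k\mathbf 1\{z=a\}+(1-\alpha_k)/V$.

The sampler starts from a uniform $Y_0\in\mathcal V^W$. At step $k$, each position independently draws a *proposal* $a$ from the denoiser. It then moves from its current token $y$ to $z$ with the posterior probability
$$
P_k(z\mid y,a)=\frac{m_k(z\mid a)\,\big[(1-\nu_k)\mathbf 1\{z=y\}+\nu_k/V\big]}{m_{k-1}(y\mid a)}. \tag{1}
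$$
This is the discrete-time form of the reverse process in Appendix B of Zhou et al.

The law of the proposal may be any function of the step, the position, its current token and its logits. This covers argmax, temperature and top-$p$ sampling. It also covers the plug-in kernel of Schiff et al. (2025), which weights the predicted probability of $a$ by $m_{k-1}(y\mid a)$.

Let $\mathsf A_s[\alpha,W]$ be the class of functions computed by this sampler with error at most some constant $\delta<1/2$ on every prompt.

### 2.2 Circuit Complexity

We use the standard classes $\mathsf{AC}^0\subsetneq\mathsf{TC}^0\subseteq\mathsf{NC}^1\subseteq\mathsf L/\mathrm{poly}$. The last consists of the functions with polynomial-size branching programs. Put $\mathsf C_1=\mathsf{AC}^0$ and $\mathsf C_{\log n}=\mathsf{TC}^0$.

For a class $\mathsf K$ of models, $\mathsf{BP}\cdot\mathsf K$ lets a random seed select the model, with common bounds on depth, dimension, precision and vocabulary. The error must be at most a constant below $1/2$ on every input.

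We rely on the following results.

- **(F1)** The logits of one forward pass are computable in $\mathsf C_s$ (Li et al., 2024, proofs of Theorems 3.1 and 3.2). The argument does not depend on the attention mask (see Zhou et al., 2026, Appendix D).
- **(F2)** Every $f\in\mathsf{NC}^1$ has a polynomial-length list of instructions $(i_t,\pi_t^0,\pi_t^1)$, with $\pi_t^b\in S_5$, such that $\prod_t\pi_t^{x_{i_t}}$ is a fixed 5-cycle if $f(x)=1$ and the identity otherwise (Barrington, 1989).
- **(F3)** For every constant $\gamma>0$, there are $\mathsf{AC}^0$ circuits that output the majority bit whenever its frequency is at least $1/2+\gamma$ (Ajtai and Ben-Or, 1984).
- **(F4)** An AND/OR/NOT circuit of fixed depth $d$ and size $S$ agrees with the parity of $m$ bits on at most a fraction $1/2+2^{-\Omega(m/(\log S)^{d-1})}$ of the inputs (Håstad, 2014).
- **(F5)** For every $d$ there are $c,\epsilon>0$ such that the following holds for all large $k,m$ with $k\le\log m$. A depth-$d$ AND/OR/NOT circuit that outputs the $(1,1)$ entry of a product of $k$ permutation matrices of order $m$ has size at least $m^{ck^\epsilon}$ (Beame et al., 1998; see also Rossman, 2024, Section 1.5).
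- **(F6)** Comparison, iterated addition and iterated multiplication of integers are in $\mathsf{TC}^0$ (Hesse et al., 2002).

## 3 A Sharp Optimization-Expressivity Trade-off

Our starting point is the following result. The last parameter of $\mathsf T_{\mathrm{MDM}}$ is the block size.

**Theorem 3.1** (Zhou et al., 2026).
$$\mathsf T_{\mathrm{MDM}}[\log n,\operatorname{poly}(n),\log n,0,O(1)]\subseteq\mathsf{TC}^0,\qquad \mathsf{NC}^1\subseteq\mathsf U_{\log n}[\operatorname{poly}(n),O(1)].$$

In this section, we first identify the resource behind the second inclusion. We then determine what that resource can compute and what it costs in training loss. All proofs are in the appendix.

### 3.1 The Schedule Limits Rewriting.

Define the *write probabilities* and the *rewrite budget* of a schedule by
$$
w_k=\frac{\alpha_k-\alpha_{k-1}}{1-\alpha_{k-1}},\qquad R=\sum_{k=1}^Tw_k .
$$
An MDM with the same schedule reveals a masked token at step $k$ with this same probability $w_k$. Since $w_T=1$, we have $R\ge1$. Since $w_k\le\ln\frac{1-\alpha_{k-1}}{1-\alpha_k}$ for $k<T$,
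$$
\sum_{k\le j}w_k\le1+\ln\frac1{1-\alpha_{j-1}}\qquad(1\le j\le T). \tag{2}
$$

| Schedule | $\alpha_k$ for $k<T$ | Budget $R$ |
|---|---|---|
| Linear | $k/T$ | $1+\frac12+\dots+\frac1T$ |
| Cosine | $\sin^2\frac{\pi k}{2T}$ | $O(\log T)$ |
| Geometric | $1-2^{-k}$ | $(T+1)/2$ |

The next theorem shows that the budget limits how often any denoiser can influence the workspace.

**Theorem 3.2.** *The ancestral sampler can be run from a random seed, independent of the prompt and the denoiser, that fixes in advance the pairs (step, position) at which a proposal is used. The expected number of these pairs is at most $W(R+2\ln V)$. Consequently, for every $W\le\operatorname{poly}(n)$,*
$$\mathsf A_s[\alpha,W]\subseteq\mathsf{BP}\cdot\mathsf T_{\mathrm{ARM}}[O(WR),\operatorname{poly}(n),s,0].$$

The first parameter of $\mathsf T_{\mathrm{ARM}}$ is the CoT length. Under a linear or cosine schedule, a UDM therefore saves at most a factor $O(\log n)$ in sequence length over a randomized ARM.

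### 3.2 The Budget Determines Expressivity.

Our main theorem shows that the whole budget can be used, despite the noise and the random timing of the writes. For small workspaces, nothing more can be done.

**Theorem 3.3.** *For both precisions, every schedule $\alpha$ and every $W=O(\log n)$,*
$$
\mathsf U_s\big[\lceil R\rceil,W\big]\ \subseteq\ \mathsf A_s[\alpha,W]\ \subseteq\ \mathsf{BP}\cdot\mathsf U_s\big[\lceil R\rceil,W\big].
$$
*The first inclusion holds for every $W\le\operatorname{poly}(n)$, with any prescribed inverse-polynomial error.*

The number of steps $T$ appears in neither bound. The seed can be removed at both ends of the range of budgets. To state this, put
$$g=2+\frac{\ln n}{W}.$$

**Corollary 3.4.** *The following hold for both precisions.*

*(a) Taking the union over all schedules,*
$$
\bigcup_\alpha\mathsf A_s[\alpha,O(1)]=\mathsf U_s[\operatorname{poly}(n),O(1)]=\mathsf{NC}^1,
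$$
$$
\bigcup_\alpha\mathsf A_s[\alpha,O(\log n)]=\mathsf U_s[\operatorname{poly}(n),O(\log n)]=\mathsf L/\mathrm{poly}.
$$
*Geometric schedules attain both classes, and one token suffices for $\mathsf{NC}^1$.*

*(b) If $W=O(\log n)$ and $R\le g^{O(1)}$, then $\mathsf A_s[\alpha,W]=\mathsf C_s$.*

Part (a) contains the second inclusion of Theorem 3.1. By (2), part (b) applies whenever $W\le(\log n)^{1-\epsilon}$ for a constant $\epsilon>0$ and $1-\alpha_{T-1}\ge\exp(-(\log n)^{O(1)})$. That inclusion therefore extends to ancestral sampling with linear or cosine schedules if and only if $\mathsf{TC}^0=\mathsf{NC}^1$.

At constant precision, the condition in part (b) is also necessary.

**Theorem 3.5.** *Let $s=1$.*

*(a) For $W=O(\log n)$, we have $\mathsf A_1[\alpha,W]=\mathsf{AC}^0$ if and only if $R\le g^{O(1)}$.*

*(b) For the linear schedule with $T=n$, the class $\mathsf A_1[\alpha,\lceil\ln n\rceil]$ contains a function that no constant-precision MDM with $O(\log n)$ tokens computes with bounded error. The MDM may have any block size. It may choose the positions to commit independently of the denoiser, or by any randomized function of the step, workspace and logits that commits at least one token per step.*

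*(c) For any $W\le\operatorname{poly}(n)$, if parity is in $\mathsf A_1[\alpha,W]$, then $WR\ge n/(\log n)^{O(1)}$.*

Thus parity needs one token under a geometric schedule and nearly $n$ tokens under a linear one.

### 3.3 Expressive Rewriting Requires Schedule Mismatch.

Let $S=\{(k,i):Y_{k,i}\ne Y_{k-1,i}\}$ be the transition schedule of a trajectory. Under the forward process $p$, each pair $(k,i)$ belongs to $S$ independently with probability $(1-1/V)\nu_k$, whatever the data. Let $q_x$ be the law of the sampler on prompt $x$. In discrete time, the schedule-matching term of the ELBO (Amin et al., 2025; Zhou et al., 2026) is
$$\mathcal L_{\mathrm{when}}(x)=D_{\mathrm{KL}}\big(p(S)\,\|\,q_x(S)\big).$$

Let $\mathsf S_s[K,\delta,W]$ contain the functions computed by an ancestral sampler, *under any schedule*, with error at most $\delta$ and $\mathcal L_{\mathrm{when}}(x)\le K$ on every prompt.

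**Theorem 3.6.** *Fix $0<\delta<1/2$ and $K\ge0$. The class $\mathsf S_s[K,\delta,W]$ is exactly as follows.*

| Precision | Workspace | $K<\ln\frac1{2\delta}$ | $K>\ln\frac1{2\delta}$ |
|---|---|---|---|
| $s=1$ | $O(1)$ | $\mathsf{AC}^0$ | $\mathsf{NC}^1$ |
| $s=\log n$ | $O(1)$ | $\mathsf{TC}^0$ | $\mathsf{NC}^1$ |
| $s=\log n$ | $O(\log n)$ | $\mathsf{TC}^0$ | $\mathsf L/\mathrm{poly}$ |

The jump in the first row is unconditionally strict. The last row extends the $\mathsf{TC}^0$ bound of Theorem 3.1 from MDMs, whose schedule-matching loss is zero, to rewriting models with loss below the threshold. In particular, a UDM with $O(\log n)$ tokens that solves a problem outside $\mathsf{TC}^0$ with vanishing error has unbounded schedule-matching loss.

The threshold is attained by a simple model that stops computing and guesses with probability just below $2\delta$. The left column says that no other mechanism does better. A qualitative tension of this kind was shown by Liu (2025) for continuous diffusion with exact scores. Theorem 3.6 makes no assumption on the accuracy of the denoiser's predictions.

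## 4 Proposed Construction: Two-Track Rewriting

We now describe the denoiser behind the first inclusion of Theorem 3.3. It faces two obstacles. Positions accept proposals at different times, so a state can be destroyed before its successor is complete. Also, waiting until a write is reliable consumes more than a constant amount of budget.

Double buffering and an error-correcting code, both standard devices, remove the first obstacle at a cost of $O(g)$ budget per update. One forward pass can simulate $\Theta(g)$ overwrite steps, which cancels that cost.

Fix an overwrite model with $\lceil R\rceil$ steps and initial workspace $u_0$. Let $b=Cg$ for a large constant $C\ge7$.

### 4.1 Encoding

Let $\ell=\min(W,\lceil\ln n\rceil)$, and split the positions into blocks with lengths in $[\ell,2\ell)$. Let $\Sigma$ be an alphabet of size $4V^2$.

On a block of length $L$, choose a code $\mathcal V^L\to\Sigma^L$ of minimum distance greater than $L/2$. The Gilbert–Varshamov greedy argument gives one, because each chosen word excludes at most $2^L|\Sigma|^{L/2}=(4V)^L$ of the $(4V^2)^L$ words.

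Let $\mathrm{Enc}$ and $\mathrm{Dec}$ denote blockwise encoding and nearest-codeword decoding. The new vocabulary is $\Sigma^2$, so the $W$ tokens form two *tracks*, numbered $0$ and $1$.

### 4.2 Inference

Let $k_0$ be the first step with $1-\alpha_{k_0}\le e^{-b}$. Cut the steps $k_0<k<T$ greedily into $J\ge0$ *phases*, each with total write probability in $[b,b+1)$. The remainder has total less than $b$; attach it to the last phase if there is one. By (2),
$$R\le(b+1)+J(b+1)+b+1,\qquad\text{so}\qquad\lceil R\rceil\le(J+1)(2b+3).$$

We can therefore split the overwrite steps into $J+1$ consecutive groups of at most $\lceil2b+3\rceil$ steps, some possibly empty. Let $G_j(x,\cdot)$ be the map computed by group $j$, and let $u_j=G_j(x,u_{j-1})$. The denoiser proceeds in three stages.

1. **Waiting.** Until the first phase, or until step $T$ if $J=0$, it proposes a fixed token.
2. **Rewriting.** At every step of phase $j$, it decodes track $(j-1)\bmod2$ to obtain $\hat u$, except that $\hat u=u_0$ when $j=1$. It proposes $\mathrm{Enc}(\hat u)$ on that track and $\mathrm{Enc}(G_j(x,\hat u))$ on the other.
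3. **Answering.** At step $T$, it decodes track $J\bmod2$ to obtain $\hat u$, except that $\hat u=u_0$ when $J=0$. It proposes a token carrying the answer of $G_{J+1}(x,\hat u)$.

## 5 Conclusion

For workspaces of $O(\log n)$ tokens, the power of a UDM under its ancestral sampler is governed by the rewrite budget of its schedule. Geometric schedules recover the full power of free rewriting, while linear and cosine schedules provide only logarithmically many rewrites. Going beyond $\mathsf{TC}^0$ at error $\delta$ costs a schedule-matching loss of $\ln\frac1{2\delta}$.

Our upper bounds concern the kernel (1) and constant vocabularies. They do not cover corrector steps, unconstrained score heads or confidence-based overwriting. We prove the converse of Corollary 3.4(b) only at constant precision; at logarithmic precision it would imply $\mathsf{TC}^0\ne\mathsf{NC}^1$. The boundary case $K=\ln\frac1{2\delta}$ of Theorem 3.6 is left open.

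# Appendix

## A Auxiliary Lemmas

These three lemmas are standard in substance. The first adapts the simulation of circuits by transformers in Li et al. (2024), and the second iterates their parallel enumeration. Throughout, we use that any function of $O(\log n)$ bits has a polynomial-size DNF.

**Lemma A.1.** *Let $F_k:\{0,1\}^n\times\mathcal V^W\to\mathcal V^W$, for $k\le T$, have $\mathsf C_s$ circuits with common size and depth bounds. Then some denoiser of precision $s$ has argmax prediction $F_k(x,y)$ at step $k$. The same holds under causal attention for maps that read only visible positions.*

*Proof.* Use $c\ge2$ fractional bits, so the largest number is $B=2^c-2^{-c}$. Embed the position, token and step as one-hot vectors. A feed-forward layer computes the indicator $\operatorname{ReLU}(\mathrm{pos}_j+\mathrm{tok}_v-1)$ of each pair $(j,v)$.

Next apply attention with zero queries and keys and with these indicators as values. The rounded normalizer is at most $B$, so every visible position has weight at least $2^{-c}$. The output coordinate $u$ for $(j,v)$ has at most one nonzero summand. Hence $u\ge2^{-c}$ if position $j$ is visible and holds $v$, and $u=0$ otherwise. Since $B2^{-c}$ rounds to $1$, we have $\operatorname{ReLU}(1-Bu)=\mathbf 1\{u=0\}$.

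Each position now holds the visible string, its own index and the step. Constantly many feed-forward layers evaluate the circuits in fresh coordinates and select the output for that index and step. A NOR gate is $\operatorname{ReLU}(1-\sum_ib_i)$, which remains correct if the sum saturates. At logarithmic precision the sums are exact, and a threshold gate is
$$\operatorname{ReLU}\Big(\sum_ib_i-\theta+1\Big)-\operatorname{ReLU}\Big(\sum_ib_i-\theta\Big).$$
Take the one-hot encoding of the result as the logits. ∎

**Lemma A.2.** *A composition of $g^{O(1)}$ maps as in Lemma A.1 is computable in $\mathsf C_s$.*

*Proof.* If $W>\ln n$, then $g<3$ and there are constantly many maps. Otherwise $gW\le3\ln n$. To compose at most $\lceil g\rceil$ maps, enumerate the at most $V^{W(\lceil g\rceil+1)}=\operatorname{poly}(n)$ state sequences. Check all their transitions in parallel, and select the consistent sequence with the given start. Applying this $h$ times composes $\lceil g\rceil^h$ maps. For constant $h$, the depth stays constant and the size polynomial. ∎

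**Lemma A.3.** *Suppose a distribution over circuits of depth $d$ and size $S$ computes $f$ with error at most a constant $\delta<1/2$ on every input. Then $f$ has circuits of depth $d+O(1)$ and size $S\operatorname{poly}(n)$, obtained by adding unbounded fan-in AND/OR/NOT gates.*

*Proof.* By Hoeffding's inequality and a union bound over the $2^n$ inputs, some list of $O(n)$ circuits has a correct majority with constant margin on every input. Apply (F3). ∎

## B Proof of Theorem 3.2

Put $\kappa_k=(1-\alpha_{k-1})/(1+(V-1)\alpha_{k-1})$. For each pair $(k,i)$, independently draw a uniform token $u$ and one of four instructions.

| Instruction | Probability | New token, given current token $y$ and proposal $a$ |
|---|---|---|
| WRITE | $w_k$ | $a$ |
| KEEP | $(1-w_k)(1-\nu_k)$ | $y$ |
| RESET | $(1-w_k)\nu_k\kappa_k$ | $u$ |
| TEST | $(1-w_k)\nu_k(1-\kappa_k)$ | $y$ if $a=y$, and $u$ otherwise |

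We first check that this realizes (1). If $y\ne a$, the denominator of (1) is $(1-\alpha_{k-1})/V$. Using $\alpha_k\nu_k=\alpha_k-\alpha_{k-1}$ and $1-w_k=(1-\alpha_k)/(1-\alpha_{k-1})$, we get
$$
P_k(z\mid y,a)=w_k\mathbf 1\{z=a\}+(1-w_k)(1-\nu_k)\mathbf 1\{z=y\}+\frac{(1-w_k)\nu_k}{V}.
$$
If $y=a$ and $z\ne a$, then
$$
P_k(z\mid a,a)=\frac{(1-\alpha_k)\nu_k}{V\,(1+(V-1)\alpha_{k-1})}=\frac{(1-w_k)\nu_k\kappa_k}{V}.
$$
Both expressions agree with the table.

The *seed* $\omega$ consists of $Y_0$, the instructions, the tokens $u$, and independent uniform numbers used to sample the proposals by inversion. Call $(k,i)$ a *query* if its instruction is WRITE or TEST. Only queries use a proposal.

We have $1-\kappa_k=V\alpha_{k-1}/(1+(V-1)\alpha_{k-1})$, which is increasing in $\alpha_{k-1}$. Therefore
$$
\sum_k\nu_k(1-\kappa_k)\le\sum_k\frac{V(\alpha_k-\alpha_{k-1})}{1+(V-1)\alpha_k}\le\int_0^1\frac{V\,dt}{1+(V-1)t}\le2\ln V.
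$$
It follows that
$$
\mathbb E[\text{number of queries in steps }1,\dots,j]\le W\Big(\sum_{k\le j}w_k+2\ln V\Big). \tag{3}
$$
Taking $j=T$ proves the first claim.

By Markov's inequality, for any constant $\epsilon>0$ the seed has $O(WR)$ queries with probability at least $1-\epsilon$. Replace the model for every other seed by a constant answer. For small $\epsilon$ the error remains bounded below $1/2$.

Fix a retained seed and order its queries by step. Let the $j$-th CoT token be the new token produced by the $j$-th query. At any time, each workspace token is either a constant or a copy of a fixed earlier CoT token. With the seed fixed, a proposal is a function of $O(\log n)$ bits, namely its logits and current token. By (F1), every CoT token and the final answer are thus $\mathsf C_s$ functions of the prompt and the earlier CoT tokens. Lemma A.1 gives the required ARM. ∎

We record a consequence for later use.

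**Lemma B.1.** *Fix a seed and an interval of steps containing $m$ queries. For a starting workspace $y$ and a list $a\in\mathcal V^m$, let $E_{y,a}(x)$ indicate that the proposals at these queries are $a$. Then $E_{y,a}\in\mathsf C_s$. If $m,W=O(\log n)$, the final workspace is a $\mathsf C_s$ function of $(x,y)$. The size and depth bounds are independent of the seed.*

*Proof.* The seed, $y$ and $a$ determine a candidate trajectory without reference to $x$. Compute all $m$ proposals along it in parallel and compare them with $a$. By induction over steps, they all agree exactly when $a$ is the true list. For the last claim, enumerate the $V^{W+m}$ pairs $(y,a)$. ∎

## C Proof of Theorem 3.3

**First inclusion.** We use the construction of Section 4. Each $G_j$ is in $\mathsf C_s$ by Lemma A.2. The maps $\mathrm{Enc}$ and $\mathrm{Dec}$ act on blocks of $O(\log n)$ bits, so they are in $\mathsf{AC}^0$. Lemma A.1 therefore realizes the denoiser.

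Call a position *good in phase $j$* if it receives at least one WRITE and no RESET or TEST during that phase. Let $B_j$ be the set of the other positions.

The probability of no WRITE in a phase is $\prod_k(1-w_k)\le e^{-b}$. The probability of any RESET or TEST after step $k_0$ is at most
$$1-\prod_{k>k_0}(1-\nu_k)=1-\alpha_{k_0}\le e^{-b}.$$
Thus positions belong to $B_j$ independently, each with probability at most $2e^{-b}$. For a block of length $L$,
$$
\Pr[\text{more than }L/8\text{ of its positions lie in }B_j]\le2^L(2e^{-b})^{L/8}\le e^{-bL/16}\le n^{-C/16}.
$$
Here we used $b\ge14>18\ln2$ and $g\ell\ge\ln n$. With probability at least $1-TWn^{-C/16}$, this happens for no block and no phase. Assume so.

We claim that at the end of phase $j$, track $j\bmod2$ agrees with $\mathrm{Enc}(u_j)$ outside $B_j$. It suffices to show that $\hat u=u_{j-1}$ throughout the phase, because a good position then receives the correct symbol and keeps it. For $j=1$ this holds by definition.

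Let $j\ge2$, and assume the claim for $j-1$. At the start of phase $j$, track $(j-1)\bmod2$ agrees with $\mathrm{Enc}(u_{j-1})$ outside $B_{j-1}\cup B_j$. While this holds, each block has at most $L/4$ errors, so $\hat u=u_{j-1}$. Positions outside $B_j$ receive only KEEP or WRITE, and both then preserve the agreement. Induction over the steps of the phase proves the claim.

At step $T$ we therefore have $\hat u=u_J$. Since $w_T=1$, the correct answer is written. A large enough $C$ gives any prescribed inverse-polynomial error.

**Second inclusion.** As in Appendix B, we may restrict to seeds with $O(WR)$ queries. Fix one. Scan the steps in order, and close an interval as soon as it contains at least $W$ queries. A step has at most $W$ queries, so this gives $O(R)$ intervals with fewer than $2W$ queries each.

Merging constantly many consecutive intervals leaves at most $\lceil R\rceil$ intervals, each with $O(W)=O(\log n)$ queries. By Lemma B.1, each interval acts on the workspace by a $\mathsf C_s$ map. By Lemma A.1, an overwrite model started from $Y_0$ applies one such map per step. Pad with identity steps to reach $\lceil R\rceil$. ∎

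## D Proof of Corollary 3.4

**(a)** Let $f\in\mathsf{NC}^1$ and take the program from (F2). As in the argument of Zhou et al., each step executes one instruction. One token stores the current image of the point $1$, and $f(x)=1$ exactly when the final image differs from $1$. Each update is in $\mathsf{AC}^0$, so $f\in\mathsf U_s[\operatorname{poly}(n),1]$ by Lemma A.1.

For $f\in\mathsf L/\mathrm{poly}$, use $O(\log n)$ tokens to store the current node of a branching program. In both cases, Theorem 3.3 transfers the computation to a geometric schedule of polynomial length.

Conversely, consider an overwrite model with $W=O(\log n)$. The tables of all its transitions on $\mathcal V^W$ are computable from $x$ in $\mathsf{TC}^0\subseteq\mathsf{NC}^1$. If $W=O(1)$, the tables have constant size, and a balanced tree composes them in $\mathsf{NC}^1$. In general, a polynomial-size branching program tracks the step and the workspace and evaluates one table entry at a time.

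For an ancestral sampler, apply Theorem 3.3 and take the majority over $O(n)$ fixed seeds, chosen as in Lemma A.3. Both classes are closed under this operation.

**(b)** By Theorem 3.3 and Lemmas A.2 and A.3, $\mathsf A_s[\alpha,W]\subseteq\mathsf C_s$. Conversely, the value of a $\mathsf C_s$ function can be written at the last step, since $w_T=1$. ∎

## E Proof of Theorem 3.5

We first define a pointer-chasing function. Put
$$\ell=\min\big(W,\lfloor\tfrac13\log_2n\rfloor\big),\qquad m=2^\ell,\qquad k=\min\big(\lfloor R\rfloor,\lfloor\ell/2\rfloor\big).$$
For large $n$ we have $km^2\le n$, so we can read a prefix of the prompt as $k$ Boolean matrices of order $m$. A pointer starts at $1$. At step $j$ it moves to the first column containing a $1$ in its row of matrix $j$, and stays put if there is none. Let $\mathrm{PC}(x)$ indicate that it ends at $1$.

Each update is in $\mathsf{AC}^0$, and the pointer fits in $W$ tokens. Hence $\mathrm{PC}\in\mathsf A_1[\alpha,W]$ by Lemma A.1 and Theorem 3.3. If $k\to\infty$, then (F5) shows that circuits of any fixed depth for $\mathrm{PC}$ satisfy
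$$
\log_2(\text{size})\ge c\,\ell\,k^\epsilon. \tag{4}
$$

**(a)** One direction is Corollary 3.4(b). For the other, suppose $R\le g^{O(1)}$ fails. Then $R=g^{\omega(1)}$ along an infinite set of lengths. Passing to a subset, one of two cases holds.

*Case 1: $\ln g/\ln\ln n$ is bounded below by a positive constant.* Then $R=(\log n)^{\omega(1)}$. The parity of the first $\min(n,\lfloor R\rfloor)$ bits is in $\mathsf U_1[\lceil R\rceil,W]\subseteq\mathsf A_1[\alpha,W]$. By (F4) it is not in $\mathsf{AC}^0$.

*Case 2: $\ln g/\ln\ln n\to0$.* Since $W\ge(\ln n)/g$, we have $\ell=\Omega((\ln n)/g)$, which is $g^{\omega(1)}$. Thus $k=g^{\omega(1)}$, and $k\to\infty$ because $g\ge2$. The right side of (4) is $\Omega(k^\epsilon g^{-1}\ln n)=\omega(\log n)$. Hence $\mathrm{PC}\notin\mathsf{AC}^0$.

**(b)** Here $\ell$ and $k$ are both $\Theta(\log n)$. By (4), circuits of any fixed depth for $\mathrm{PC}$ have size $n^{(\log n)^{\Omega(1)}}$.

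Consider an MDM with $W'=O(\log n)$ tokens, and fix its randomness. If the commit times are independent of the denoiser, a trajectory is specified by its final string. If every step commits a token, it is specified by the final string and a commit time in $\{1,\dots,W'\}$ for each position. There are thus at most $(VW')^{W'}=n^{O(\log\log n)}$ candidates.

At constant precision, the workspace and all its logits occupy $O(\log n)$ bits. By (F1), each candidate can therefore be checked in $\mathsf{AC}^0$. Lemma A.3 gives constant-depth circuits of size $n^{O(\log\log n)}$ for the function that the MDM computes. That function is not $\mathrm{PC}$.

**(c)** Let $\chi(x)=(-1)^{x_1+\dots+x_n}$, with $x$ uniform. By (3), Markov's inequality and averaging, some seed has $M=O(WR)$ queries and an answer $h(x)$ satisfying $\mathbb E[(-1)^{h(x)}\chi(x)]\ge\gamma$, for a constant $\gamma>0$.

By Lemma B.1, $(-1)^{h(x)}=\sum_{a\in\mathcal V^M}\pm E_{Y_0,a}(x)$, with fixed signs and with each $E_{Y_0,a}$ in $\mathsf{AC}^0$. Apply (F4) to each indicator and its negation, and use $\mathbb E\chi=0$. This gives
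$$\gamma\le\sum_a\big|\mathbb E[E_{Y_0,a}\,\chi]\big|\le V^M\,2^{-n/(\log n)^{O(1)}}.$$
Hence $WR\ge n/(\log n)^{O(1)}$. Zhang et al. (2026, Theorem 4.6) use a similar count of transcripts for models without revision. ∎

## F Proof of Theorem 3.6

At step $1$ we have $\nu_1=\kappa_1=1$, so every instruction is WRITE or RESET. Suppose the first proposals ignore $Y_0$. Then $Y_0$ is uniform and independent of $(Y_1,\dots,Y_T)$. The change indicators of step $1$ are therefore independent Bernoulli$(1-1/V)$ variables, independent of all later ones, exactly as under $p$. Such a first step contributes nothing to $\mathcal L_{\mathrm{when}}$.

Taking $T=1$, every $\mathsf C_s$ function is computed with zero error and zero loss. Corollary 3.4(a) bounds the right column from above. Two inclusions remain.

### F.1 Above the Threshold

Let $K>\ln\frac1{2\delta}$, and choose $\delta'<\delta$ with $\ln\frac1{2\delta'}<K$. Let $f$ belong to the class in the right column. By Corollary 3.4(a), an overwrite model with start $u_0$ and maps $F_1,\dots,F_{T-1}$ computes $f$.

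Add two tokens $\bot_0,\bot_1$ with $\mathrm{out}(\bot_b)=b$, and let $V$ be the new vocabulary size. Put $\eta=(nTW)^{-2}$ and $\alpha_k=1-\eta^k$ for $k<T$. Then every $w_k$ is at least $1-\eta$. Define the intended proposals as follows.

- At step $1$, propose $u_0$, but replace its first token by $\bot_0$ or $\bot_1$ with probability $\delta'$ each.
- At step $k\ge2$, propose the current workspace $y$ if it contains $\bot_0$ or $\bot_1$. Otherwise propose $F_{k-1}(x,y)$.

Each actual proposal is the intended token with probability $1-\eta$, and is uniform otherwise.

With probability at least $1-2\eta TW=1-o(1)$, every position takes its intended value at every step. The error is therefore at most $\delta'+o(1)$. If $S'$ is the transition schedule after step $1$, then also $q_x(S'=\emptyset)\ge2\delta'-o(1)$.

Every one-token transition has probability at least $(1-\eta)\eta/V$. So every value of $S'$ has $q_x$-probability at least $((1-\eta)\eta/V)^{TW}$. Moreover, $p(S'\ne\emptyset)\le1-\alpha_1^W\le W\eta$. Consequently,
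$$
\mathcal L_{\mathrm{when}}(x)\le\mathbb E_p\ln\frac1{q_x(S')}\le\ln\frac1{2\delta'-o(1)}+\eta TW^2\ln\frac{V}{(1-\eta)\eta}=\ln\frac1{2\delta'}+o(1).
$$
Both requirements hold for all large $n$. For the finitely many other lengths, use a one-step lookup table.

### F.2 Below the Threshold

Let $K<\ln\frac1{2\delta}$, and let $h$ be the binary entropy in nats. Since $e^{-K}>2\delta$, we can fix $0<\epsilon<1/6$ such that
$$\theta:=\exp\Big(-\frac{K+h(3\epsilon)}{1-3\epsilon}\Big)>2\delta+3\epsilon .$$
For any event $G$ determined by $S$, data processing gives $K\ge p(G)\ln\frac1{q_x(G)}-h(p(G))$. Hence
$$
p(G)\ge1-3\epsilon\quad\Longrightarrow\quad q_x(G)\ge\theta. \tag{5}
$$

**Constant precision and $W=O(1)$.** Let $k^*$ be the first step with $\alpha_{k^*}\ge1-\epsilon/W$. Let $G$ be the event that no token changes after step $k^*$. Then $p(G)\ge\alpha_{k^*}^W\ge1-\epsilon$, so $q_x(G)\ge\theta$.

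By (2), (3) and Markov's inequality, the first $k^*$ steps contain $O(1)$ queries with probability at least $1-\epsilon$. For such a seed, $Y_{k^*}$ is computable in $\mathsf{AC}^0$ by Lemma B.1. So is the indicator of $G$: check in parallel that every later step maps $Y_{k^*}$ to itself.

Output the answer of $Y_{k^*}$ if $G$ holds, and a fair coin otherwise. On the remaining seeds, output anything. The result is correct with probability at least
$$q_x(G)-\delta+\frac{1-q_x(G)}2-\epsilon\ \ge\ \frac12+\frac{\theta-2\delta}2-\epsilon\ >\ \frac12+\frac\epsilon2 .$$
Lemma A.3 gives $f\in\mathsf{AC}^0$.

**Logarithmic precision and $W=O(\log n)$.** We use truncated importance sampling, with transition schedules drawn from $p$.

Let $k^*$ be the first step with $\alpha_{k^*}\ge1/2$. Call a seed *short* if its first $k^*$ steps contain at most $W(2+2\ln V)/\epsilon$ queries. By (2) and (3), a seed is short with probability at least $1-\epsilon$. For a short seed, $Y_{k^*}$ is computable in $\mathsf{TC}^0$ by Lemma B.1.

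Let $\sigma$ range over transition schedules after step $k^*$. Since $\sum_{k>k^*}\nu_k\le2\sum_{k>k^*}(\alpha_k-\alpha_{k-1})\le1$, we have $\mathbb E_p|\sigma|\le W$. There are at most $2^{TW}$ such schedules. Therefore
$$\mathcal S=\{\sigma:\ |\sigma|\le W/\epsilon,\ \ p(\sigma)\ge\epsilon2^{-TW}\}\qquad\text{satisfies}\qquad p(\mathcal S)\ge1-2\epsilon.$$

Round every one-token transition law after step $k^*$ to a law with $O(\log n)$-bit dyadic probabilities, within total variation distance $\epsilon/(TW)$. From any starting workspace, this changes the law of the remaining trajectory by at most $\epsilon$. The rounded probabilities are functions of $O(\log n)$ bits, namely the logits and the current token, so they are in $\mathsf{TC}^0$ by (F1).

Let $Q_x(\sigma,b\mid y)$ be the probability that the rounded chain, started from $Y_{k^*}=y$, has schedule $\sigma$ and answer $b$. For fixed $\sigma\in\mathcal S$ and $y$, it is a sum over at most $V^{W/\epsilon}=\operatorname{poly}(n)$ fixed trajectories. Each term is a product of at most $TW$ rounded probabilities. By (F6), $Q_x(\sigma,b\mid y)$ is computable exactly from $x$ in $\mathsf{TC}^0$.

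Define
$$G_x=\Big\{\sigma\in\mathcal S:\ \sum_{y,b}Q_x(\sigma,b\mid y)\le\frac{V^W}{\epsilon}\,p(\sigma)\Big\}.$$
The ratio $\sum_{y,b}Q_x(\sigma,b\mid y)/p(\sigma)$ has mean at most $V^W$ under $p$. Markov's inequality gives $p(G_x)\ge1-3\epsilon$, and (5) gives $q_x(G_x)\ge\theta$. For fixed $\sigma$, membership in $G_x$ is decidable from $x$ in $\mathsf{TC}^0$.

Draw a seed $\omega$ and, independently, $\sigma\sim p$. Neither law depends on $x$. Put
$$
Z_x=\mathbf 1\{\omega\text{ is short}\}\ \mathbf 1\{\sigma\in G_x\}\ \frac{Q_x(\sigma,1\mid Y_{k^*})-Q_x(\sigma,0\mid Y_{k^*})}{p(\sigma)} .
$$
By the definition of $G_x$, we have $|Z_x|\le V^W/\epsilon=\operatorname{poly}(n)$.

Under $q_x$, the probability of $G_x$ with a correct answer exceeds that of $G_x$ with a wrong answer by at least $\theta-2\delta$. Rounding changes this difference by at most $2\epsilon$. Discarding the seeds that are not short changes it by at most $\epsilon$. Hence
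$$(2f(x)-1)\,\mathbb EZ_x\ \ge\ \gamma:=\theta-2\delta-3\epsilon>0 .$$

By Hoeffding's inequality and a union bound, some list of $\operatorname{poly}(n)$ pairs $(\omega,\sigma)$ has empirical mean within $\gamma/2$ of $\mathbb EZ_x$ for every $x$. Hardwire this list. For $\sigma\in\mathcal S$, the constant $1/p(\sigma)$ is at most $2^{TW}/\epsilon$, so polynomially many bits represent it within $\gamma/4$. By (F6), a $\mathsf{TC}^0$ circuit computes the empirical mean within $\gamma/4$. Its sign determines $f(x)$, and so $f\in\mathsf{TC}^0$. ∎
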